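\documentclass[paper,a4paper]{IEEEtran}

\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\MP}{MP}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\sloppy

\title{A Short Proof of the Convergence of the Polarization Process over Finite Abelian Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Consider a channel whose input alphabet is a finite Abelian group $G$. A theorem of Nasser states that the associated polarization process converges almost surely, in the noisiness/weak-$\ast$ topology, to the channel that reduces its input modulo a random subgroup of $G$. We give a short proof, valid for arbitrary output alphabets, which follows the minimum mean square error in estimating each character of the input. Pinsker's inequality drives each of these errors to zero or one, the characters whose error vanishes form a group, and Parseval's identity gives the convergence. The proof needs no compactness or continuity results about spaces of channels.
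\end{abstract}

\section{Introduction}

Ar{\i}kan's polar codes \cite{Arikan} rest on the following fact: If a binary-input channel is split repeatedly into a worse channel and a better one, then most of the resulting channels are nearly noiseless or nearly useless. The same holds for input alphabets of prime size \cite{STA}, while for other sizes intermediate limits can occur \cite{ParkBarg,SahebiPradhan,NasserTelatar}. When the splitting uses the addition of a finite Abelian group $G$, a typical synthetic channel reveals the coset of its input modulo some subgroup $H$, and almost nothing else \cite{SahebiPradhan}.

Nasser \cite[Theorem 1]{Nasser} expressed this as a limit theorem: Almost surely, the polarization process converges in the noisiness/weak-$\ast$ topology to one of the channels $x\mapsto x+H$. His proof, the simplest earlier one that we know of, classifies the Blackwell measures whose symmetric capacity is unchanged by a polarization step, and then applies a compactness argument. It draws on \cite{NasserTop} for the structure of the space of channels and on \cite{NasserCont} for the continuity of the capacity and of the polar transformations on that space.

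In this paper, we prove the same theorem, for every finite Abelian group and every output alphabet, by a direct computation. Given a channel $W$ with uniform input $X$ and output $Y$, and a character $\chi$ of $G$, we consider the number
$$M=\E\big|\E[\chi(X)|Y]\big|^2\in[0,1].$$
A polarization step changes the symmetric capacity by at least $\frac12M(1-M)^2$, and it cannot bring $M$ below $M^2$. Since the capacity converges, $M$ tends to $0$ or to $1$. The characters with limit $1$ determine $H$, and Parseval's identity finishes the proof. Apart from elementary properties of conditional expectation and mutual information, we use only the convergence of bounded martingales, Pinsker's inequality, and the basic facts on characters.

Several ingredients have appeared before. The capacity martingale, and its pairing with a parameter that is squared by one of the two transformations, are due to Ar{\i}kan \cite{Arikan}. The one-step change in capacity is the starting point of both \cite{Nasser} and \cite{Guo}. For $G=\mathbb{Z}_2$ and nontrivial $\chi$, the number $M$ is the squared maximal correlation, whose polarization was studied by Goela and Raginsky \cite{GoelaRaginsky}. Fourier coefficients of posterior distributions were used for multiple access channels in \cite{NasserFourier} and for kernels over finite fields in \cite{WangDuursma}. Our construction of $H$ is dual to the one in \cite{SahebiPradhan}, where Bhattacharyya parameters are indexed by the elements of $G$. Bounding a conditional covariance through Pinsker's inequality is a standard device (see, e.g., \cite{RaghavendraTan}). Recently, an entropy-jump inequality was used to prove polarization on connected compact Abelian groups \cite{Sriramu}, a class that contains no nontrivial finite group. Our contribution is the capacity bound for a single character in Lemma \ref{lemStep}, and the short route from it to the theorem.

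Section \ref{secPrelim} fixes the definitions and states the standard facts that we need. Section \ref{secPolar} describes the polarization process, and Section \ref{secConv} proves its convergence.

\section{Preliminaries}
\label{secPrelim}

\subsection{Channels and Blackwell Measures}

We fix a finite Abelian group $(G,+)$. We write $\Delta_G$ for the set of probability distributions on $G$, and $\|\cdot\|$ for the Euclidean norm on $\mathbb{C}^G$. Logarithms are natural.

A \emph{channel} $W$ is a family $(W(\cdot|x))_{x\in G}$ of probability measures on a measurable space, called the output alphabet. If this space is finite, $W$ is a discrete memoryless channel (DMC). Let $X$ be uniform in $G$ and let $Y$ be the corresponding output. The \emph{symmetric capacity} of $W$ is $I(W)=I(X;Y)\in[0,\log|G|]$. The posterior distribution
$$W_Y^{-1}(x)=\mathbb{P}[X=x|Y]$$
is a random element of $\Delta_G$. Its law $\MP_W$ is the \emph{Blackwell measure} of $W$.

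\subsection{The Noisiness/Weak-$\ast$ Topology}

Channels $V_n$ converge to a channel $V$ in the \emph{weak-$\ast$} sense if $\int f\,d\MP_{V_n}\to\int f\,d\MP_V$ for every continuous $f:\Delta_G\to\mathbb{R}$.

For a probability distribution $p$ on $\{1,\ldots,k\}\times G$, let
$$P_c(p,W)=\sup_D\sum_{u,x}p(u,x)\int D(u|y)\,W(dy|x),$$
where $D$ ranges over the randomized decoders from the output alphabet to $\{1,\ldots,k\}$. The \emph{noisiness distance} \cite{NasserTop} is
$$d(W,V)=\sup_{k,p}|P_c(p,W)-P_c(p,V)|.$$

On DMCs, taken up to equivalence, these two notions define the same topology \cite{NasserTop}, called the \emph{noisiness/weak-$\ast$ topology}. We do not need this result, because a coupling gives both kinds of convergence at once.

\begin{proposition}
\label{propCoupling}
For each $n$, let $P_n$ and $Q_n$ be jointly distributed with respective laws $\MP_{V_n}$ and $\MP_V$. If $\E\|P_n-Q_n\|^2\to0$, then $V_n\to V$ in the weak-$\ast$ sense and $d(V_n,V)\to0$.
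\end{proposition}
\begin{proof}
A continuous function $f$ on $\Delta_G$ is bounded and uniformly continuous, so $\E f(P_n)-\E f(Q_n)\to0$. This is the first claim.

By Bayes' rule, the integral in the definition of $P_c(p,W)$ equals $|G|\,\E[D(u|Y)W_Y^{-1}(x)]$. Optimizing over $D$ gives $P_c(p,W)=\E f_p(W_Y^{-1})$, where
$$f_p(q)=|G|\max_u\sum_xp(u,x)q(x).$$
Every $f_p$ is $|G|$-Lipschitz, so $d(V_n,V)\leq|G|\,\E\|P_n-Q_n\|$, which tends to zero.
\end{proof}

\subsection{Characters}

A \emph{character} of $G$ is a homomorphism from $G$ to the complex unit circle. The characters form a finite group $\widehat G$ under multiplication. For a subgroup $H$ of $G$, let $H^\perp$ be the set of characters that equal $1$ on $H$. We use three textbook facts \cite{Rudin}:
\begin{itemize}
\item The average of $\chi$ over $H$ is $1$ if $\chi\in H^\perp$, and $0$ otherwise.
\item Every subgroup of $\widehat G$ is $H^\perp$ for some subgroup $H$ of $G$.
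\item (Parseval's identity) For every $v\in\mathbb{C}^G$,
$$|G|\,\|v\|^2=\sum_{\chi\in\widehat G}\Big|\sum_{x\in G}v(x)\chi(x)\Big|^2.$$
\end{itemize}

\subsection{Pinsker's Inequality}

For distributions $\mu,\nu$ on a finite set, Pinsker's inequality states that the relative entropy of $\mu$ with respect to $\nu$ is at least $\frac12\big(\sum_a|\mu(a)-\nu(a)|\big)^2$ \cite[Lemma 11.6.1]{CoverThomas}. Take $\mu$ to be the joint law of two $G$-valued random variables $S,T$, and $\nu$ the product of its marginals. Since $|\chi(s)\chi(t)|=1$, we get
\begin{equation}
\label{eqPinsker}
I(S;T)\geq\tfrac12\big|\E[\chi(S)\chi(T)]-\E[\chi(S)]\,\E[\chi(T)]\big|^2
\end{equation}
for every $\chi\in\widehat G$.

\section{The Polarization Phenomenon}
\label{secPolar}

\subsection{Useful Notations}

For a subgroup $H$ of $G$, the \emph{deterministic homomorphism channel} $D_H$ outputs the coset $x+H$ on input $x$. Its Blackwell measure is the law of $\pi_{X+H}$, where $X$ is uniform in $G$ and $\pi_A$ denotes the uniform distribution on $A$.

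For a channel $W$ with uniform input $X$ and output $Y$, and for $\chi\in\widehat G$, put
$$Z_\chi=\E[\chi(X)|Y]\quad\text{and}\quad M_\chi(W)=\E|Z_\chi|^2.$$
We have $|Z_\chi|\leq1$. Since conditional expectation is an orthogonal projection and $|\chi(X)|=1$,
\begin{equation}
\label{eqMMSE}
1-M_\chi(W)=\E|\chi(X)-Z_\chi|^2\leq\E|\chi(X)-g(Y)|^2
\end{equation}
for every bounded measurable function $g$.

\subsection{The Polarization Process}
\label{subsecProcess}

Let $(X_1,Y_1)$ and $(X_2,Y_2)$ be independent copies of $(X,Y)$, and set
$$U_1=X_1-X_2,\quad U_2=X_2,\quad\mathbf{Y}=(Y_1,Y_2).$$
Then $U_1$ and $U_2$ are independent and uniform in $G$. The channel $W^-$ has input $U_1$ and output $\mathbf{Y}$. The channel $W^+$ has input $U_2$ and output $(\mathbf{Y},U_1)$.

Write $J(W)=I(U_1;U_2|\mathbf{Y})$. By the chain rule,
\begin{gather*}
I(W^-)+I(W^+)=I(U_1,U_2;\mathbf{Y})=2I(W),\\
I(W^+)=I(U_2;\mathbf{Y})+J(W)=I(W)+J(W).
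\end{gather*}
Therefore,
\begin{equation}
\label{eqChain}
I(W^\pm)=I(W)\pm J(W).
\end{equation}

\begin{definition}
\label{defProcess}
The \emph{polarization process} of $W$ is given by $W_0=W$ and $W_{n+1}=W_n^{B_{n+1}}$, where the signs $B_1,B_2,\ldots$ are independent and uniform in $\{-,+\}$.
\end{definition}

\section{Convergence of the Polarization Process}
\label{secConv}

The first lemma describes one polarization step from the point of view of one character.

\begin{lemma}
\label{lemStep}
Let $W$ be a channel, let $\chi\in\widehat G$ and let $M=M_\chi(W)$. Then
$$M_\chi(W^\pm)\geq M^2\quad\text{and}\quad J(W)\geq\tfrac12M(1-M)^2.$$
\end{lemma}
\begin{proof}
The variables $Z_i=\E[\chi(X_i)|Y_i]$, $i=1,2$, are independent and satisfy $\E|Z_i|^2=M$. Given $\mathbf{Y}$, the inputs $X_1$ and $X_2$ are independent with laws $W_{Y_1}^{-1}$ and $W_{Y_2}^{-1}$. Since $\chi(U_1)=\chi(X_1)\overline{\chi(X_2)}$ and $\chi(U_2)=\chi(X_2)$, we have
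\begin{gather*}
\E[\chi(U_1)|\mathbf{Y}]=Z_1\overline{Z_2},\qquad\E[\chi(U_2)|\mathbf{Y}]=Z_2,\\
\E[\chi(U_1)\chi(U_2)|\mathbf{Y}]=Z_1.
\end{gather*}
The first equation gives $M_\chi(W^-)=M^2$. The output of $W^+$ contains $Y_2$, so \eqref{eqMMSE}, applied to $W^+$ with the estimate $Z_2$, gives $M_\chi(W^+)\geq M\geq M^2$. Finally,
\begin{align*}
2J(W)&\stackrel{(a)}{\geq}\E\big|Z_1-Z_1\overline{Z_2}Z_2\big|^2\\
&\stackrel{(b)}{=}M\,\E\big[(1-|Z_2|^2)^2\big]\stackrel{(c)}{\geq}M(1-M)^2,
\end{align*}
where (a) is \eqref{eqPinsker} for the conditional law of $(U_1,U_2)$ given $\mathbf{Y}$, averaged over $\mathbf{Y}$, (b) uses the independence of $Z_1$ and $Z_2$, and (c) is Jensen's inequality.
\end{proof}

The second lemma relates the numbers $M_\chi(W)$ to the subgroups of $G$.

\begin{lemma}
\label{lemGroup}
Let $W$ be a channel and write $M_\chi=M_\chi(W)$. For all $\chi,\psi\in\widehat G$,
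\begin{equation}
\label{eqProduct}
1-M_{\chi\psi}\leq2(1-M_\chi)+2(1-M_\psi).
\end{equation}
For every subgroup $H$ of $G$,
\begin{equation}
\label{eqParseval}
\begin{aligned}
|G|\,\E&\|W_Y^{-1}-\pi_{X+H}\|^2\\
&=\sum_{\chi\in H^\perp}(1-M_\chi)+\sum_{\chi\notin H^\perp}M_\chi.
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
Since $|\psi(X)|=1$ and $|Z_\chi|\leq1$,
$$|\chi(X)\psi(X)-Z_\chi Z_\psi|\leq|\chi(X)-Z_\chi|+|\psi(X)-Z_\psi|.$$
Squaring, taking expectations and using \eqref{eqMMSE} gives \eqref{eqProduct}.

Let $v=W_Y^{-1}-\pi_{X+H}$. The sum $\sum_xv(x)\chi(x)$ equals $Z_\chi-\chi(X)$ if $\chi\in H^\perp$, and $Z_\chi$ otherwise. Its mean square is $1-M_\chi$ in the first case and $M_\chi$ in the second. Hence \eqref{eqParseval} is the expectation of Parseval's identity for $v$.
\end{proof}

\begin{theorem}
\label{theMain}
Let $W$ be a channel whose input alphabet is a finite Abelian group $G$, and let $(W_n)_{n\geq0}$ be its polarization process. With probability one, $G$ has a subgroup $H$ for which $W_n\to D_H$ in the weak-$\ast$ sense and $d(W_n,D_H)\to0$.
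\end{theorem}
\begin{proof}
By \eqref{eqChain}, $(I(W_n))_{n\geq0}$ is a bounded martingale, so it converges almost surely. Fix a sequence of signs for which it converges. Then $J(W_n)=|I(W_{n+1})-I(W_n)|\to0$.

Let $\chi\in\widehat G$ and $m_n=M_\chi(W_n)\in[0,1]$. Lemma \ref{lemStep} gives
$$m_n(1-m_n)^2\to0\quad\text{and}\quad m_{n+1}\geq m_n^2.$$
By the first relation, $m_n\notin[\frac14,\frac12]$ from some index on. Beyond that index, $m_n>\frac12$ implies $m_{n+1}>\frac14$, and hence $m_{n+1}>\frac12$. So either $m_n>\frac12$ for all large $n$, or $m_n<\frac14$ for all large $n$. By the first relation again, $m_n\to1$ or $m_n\to0$.

The set of characters $\chi$ with $M_\chi(W_n)\to1$ contains the trivial character, and by \eqref{eqProduct} it is closed under multiplication. It is therefore a subgroup of the finite group $\widehat G$, and so it equals $H^\perp$ for some subgroup $H$ of $G$.

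Apply \eqref{eqParseval} to $W_n$ and this $H$. Every term on the right tends to zero, and the two random distributions on the left have laws $\MP_{W_n}$ and $\MP_{D_H}$. Proposition \ref{propCoupling} completes the proof.
\end{proof}

As in \cite{Nasser}, the convergence of continuous functionals follows immediately.

\begin{corollary}
Let $F$ be a real-valued function of channels with input alphabet $G$ that depends only on the Blackwell measure and is weak-$\ast$ continuous. Then $F(W_n)\to F(D_H)$ almost surely, with $H$ as in Theorem \ref{theMain}. If $W$ is a DMC, it suffices that $F$ be defined and continuous on DMCs.
\end{corollary}

For example, $I(X;Y)$ and $I(X+K;Y)$, for any subgroup $K$, are integrals of continuous functions against the Blackwell measure. Hence, along the process, $I(X;Y)$ and $I(X+H;Y)$ both tend to $\log|G/H|$ almost surely. This is the usual form of multilevel polarization.

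\section{Discussion}

The proof identifies the limit: $H$ is the intersection of the kernels of the characters that can be estimated from the output of $W_n$ with vanishing mean square error. The output alphabet enters only through conditional expectations, so discrete and continuous outputs are covered by the same argument.

A sequence whose distance to the finite set of channels $D_H$ tends to zero could still alternate between two of them. The convergence of $I(W_n)$ does not by itself exclude this, since different subgroups can have the same order. This point is left implicit in \cite{Nasser}, where it can be settled using the continuity of both transformations and the equivalence of $D_H^\pm$ with $D_H$. Here it is settled by the inequality $m_{n+1}\geq m_n^2$.

\begin{thebibliography}{99}

\bibitem{Arikan}
E.~Ar{\i}kan, ``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~7, pp.~3051--3073, 2009.

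\bibitem{STA}
E.~\c{S}a\c{s}o\u{g}lu, E.~Telatar, and E.~Ar{\i}kan, ``Polarization for arbitrary discrete memoryless channels,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2009, pp.~144--148.

\bibitem{ParkBarg}
W.~Park and A.~Barg, ``Polar codes for $q$-ary channels, $q=2^r$,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~2, pp.~955--969, 2013.

\bibitem{SahebiPradhan}
A.~G. Sahebi and S.~S. Pradhan, ``Multilevel channel polarization for arbitrary discrete memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~12, pp.~7839--7857, 2013.

\bibitem{NasserTelatar}
R.~Nasser and E.~Telatar, ``Polar codes for arbitrary DMCs and arbitrary MACs,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~6, pp.~2917--2936, 2016.

\bibitem{Nasser}
R.~Nasser, ``On the convergence of the polarization process in the noisiness/weak-$\ast$ topology,'' arXiv:1810.10821, 2018.

\bibitem{NasserTop}
R.~Nasser, ``Topological structures on DMC spaces,'' \emph{Entropy}, vol.~20, no.~5, art.~343, 2018.

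\bibitem{NasserCont}
R.~Nasser, ``Continuity of channel parameters and operations under various DMC topologies,'' \emph{Entropy}, vol.~20, no.~5, art.~330, 2018.

\bibitem{Guo}
J.~Guo, J.~Sayir, M.~Qin, and A.~Guill\'en i F\`abregas, ``An alternative proof of channel polarization for channels with arbitrary input alphabets,'' in \emph{Proc. Allerton Conf. Commun., Control, Comput.}, 2015.

\bibitem{GoelaRaginsky}
N.~Goela and M.~Raginsky, ``Channel polarization through the lens of Blackwell measures,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~10, 2020.

\bibitem{NasserFourier}
R.~Nasser and E.~Telatar, ``Fourier analysis of MAC polarization,'' arXiv:1501.06076, 2015.

\bibitem{WangDuursma}
H.-P. Wang and I.~Duursma, ``Polar codes' simplicity, random codes' durability,'' arXiv:1912.08995, 2019.

\bibitem{RaghavendraTan}
P.~Raghavendra and N.~Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' in \emph{Proc. ACM-SIAM Symp. Discrete Algorithms}, 2012.

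\bibitem{Sriramu}
S.~M. Sriramu, L.~Gavalakis, I.~Kontoyiannis, and A.~B. Wagner, ``Polarization on bounded Euclidean spaces and more general compact groups,'' arXiv:2610.32760, 2026.

\bibitem{Rudin}
W.~Rudin, \emph{Fourier Analysis on Groups}. Interscience, 1962.

\bibitem{CoverThomas}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

\end{thebibliography}

\end{document}
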